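# The Optimal Size of a Surrogate Distribution for Key-Value Cache Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

A merged entry in a key-value (KV) cache must reproduce the attention score and value of the tokens it replaces. For aligned keys, a two-atom surrogate distribution is known to do this exactly for two tokens under every query. For larger clusters its error bound grows with the query. We determine, up to absolute constants, how many atoms are needed for $m$ aligned tokens, logit spread $\rho$ and error $\eta\in[m^{-1/2},1/100]$. For unrestricted queries the answer is $\Theta(\eta^{-1}\log m)$. At fixed error and $\log m\le\rho\le m$ it is $\Theta(\sqrt{\log m\,\log(2\rho/\log m)})$. No continuous summary of the cluster does better. We also determine the cost of storing only additive statistics, which make merging order-invariant. In the same range it is $\Theta(\sqrt{\log m}\,\log(2\rho/\log m))$. Both results improve on the $O(\log m\,\log(2\rho/\log m))$ bound obtainable from fast attention algorithms.

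## 1 Introduction

Merging shrinks the KV cache of a language model by letting one slot stand for many tokens. The slot is written before later queries are known, so it has to approximate two functions of the query: the attention mass of the tokens and their attention-weighted value.

Anonymous (2026) cast this as choosing a surrogate for the distribution of key norms in the cluster. Their main result (Props. 3.2 and 3.3 there) is that a two-atom surrogate is exact for two aligned keys under every query. For larger clusters whose logits span at most $\rho$, they bound the score error by $\min\{\rho^3/16,\rho\}$, which is small only when attention within the cluster is almost uniform. Their statistics are power sums, so merges can be made in any order.

This paper asks how large a surrogate must be to keep such a guarantee for $m$ tokens, and how much order invariance adds. Our contributions are the following.

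- **The optimal number of atoms.** We construct surrogates of optimal size for every logit spread, including $\rho=\infty$ (Thm. 3.2). Each atom is an ordinary cache entry with a logit bias.
- **A lower bound for all continuous summaries.** The matching lower bound allows any continuous encoder and any decoder.
- **The cost of additive merging.** We find the optimal number of additive statistics for $\rho$ up to $\exp(m^{1/5})$ (Thm. 3.3). For unrestricted queries, polynomially many in $m$ are needed, although logarithmically many atoms suffice at fixed error.
- **A limit on moments.** Power sums must be taken to an order polynomial in $\rho$, whichever surrogate is fitted to them (Prop. 3.4).

Sec. 3 states the results and App. A proves them.

## 2 Related Work

**Correcting attention after merging.** KeepKV (Tian et al., 2026) corrects for the size of a cluster, and Anonymous (2026) add its second moment. Their Remark A.4 suggests matching moments under a tilted distribution. MoMA (2026) converts moments at an anchor query into biased cache entries. We also use tilted moments, with a separate anchor for each cell of an adaptive partition.

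**Worst-case compression.** Liberty et al. (2026) and Chen et al. (2026) give nearly tight bounds for high-dimensional keys, where the cost is exponential in the logit range. For $r$-dimensional keys, Sui et al. (2026) bound the approximate rank of attention by $O_r((1+\rho/\eta^2)^{r/2})$. They show that the exponent is sharp when tokens may carry arbitrary weights. At fixed error, our bounds agree with their $\sqrt\rho$ law for $r=1$ while $\rho\le\log m$. Our main concern is the range beyond this, where the number of tokens limits the cost.

**Sums of exponentials.** The closest upper bounds in that range come from the fast Laplace transform (Rokhlin, 1988) and from attention at arbitrary temperature (Gupta et al., 2026; Huang & Chen, 2026). Interpolating on dyadic ranges to absolute error $\eta/m$ uses $O(\log m\,\log(2+\rho/\log m))$ terms. We improve this by an unbounded factor whenever $\log(1/\eta)=o(\log m)$, and we prove matching lower bounds. Koyama (2023) uses Gauss quadrature to approximate Laplace transforms in absolute error.

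**Borrowed techniques.** Our partitions draw on adaptive bisection (Birman & Solomyak, 1967) and on the geometric rank blocks of biased quantile summaries (Cormode et al., 2005). Our additive statistics start from Gaussian gridding (Dutt & Rokhlin, 1993) and the positive features of Choromanski et al. (2021). Antipodal arguments are classical in the theory of widths (Pinkus, 1985; DeVore et al., 1989), and He & Yu (2026) apply them to attention states. Wagstaff et al. (2019) bound the dimension of exact additive representations of sets. The Chebyshev argument for power sums follows the degree bounds of Aggarwal & Alman (2022).

## 3 KV Merging with Many-Atom Surrogates

We work in the setting of Anonymous (2026).

**Assumption 3.1 (Key Alignment):** The keys of a cluster are $k_i=r_i\tilde k$ for a common unit vector $\tilde k\in\mathbb R^d$.

A query $q$ then acts through $z=q^T\tilde k/\sqrt d$. The exact score and value are

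$$s^\star(z)=\log Z(z),\qquad v^\star(z)=\frac1{Z(z)}\sum_i e^{r_iz}v_i,\qquad Z(z)=\sum_i e^{r_iz}.$$

If the norms lie in an interval of length $\epsilon$ and $|z|\le b$, the *logit spread* is $\rho=\epsilon b\in(0,\infty]$. Shifting the norms adds a known linear term to the score. We therefore normalize so that $r_i\in[0,1]$, $|z|\le\rho$ and $\|v_i\|\le1$. A slot returning $s(z)$ and $v(z)$ is *$\eta$-accurate* if

$$|s(z)-s^\star(z)|\le\eta\quad\text{and}\quad\|v(z)-v^\star(z)\|\le\eta\qquad\text{for all real }z\text{ with }|z|\le\rho.$$

Throughout, clusters have at most $m$ tokens and $m^{-1/2}\le\eta\le1/100$. We write

$$L=\log m,\qquad\lambda=\log\frac1\eta,\qquad J=\log\Big(1+\frac\rho L\Big),\qquad N_0=1+\frac{\lambda}{\log(2+\lambda/\rho)}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Tab. 1 summarizes the results at fixed error.

**Table 1:** Size of a slot at fixed $\eta$.

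| Slot stores | $1\le\rho\le L$ | $L\le\rho\le\sqrt m$ | Every query |
|---|---|---|---|
| power sums | $\Omega(\rho)$ | $\Omega(\sqrt{\rho L})$ | $m^{\Omega(1)}$ |
| best additive statistics | $\Theta(\sqrt\rho)$ | $\Theta(\sqrt L\,J)$ | $m^{\Omega(1)}$ |
| best atoms | $\Theta(\sqrt\rho)$ | $\Theta(\sqrt{LJ})$ | $\Theta(L)$ |

### 3.1 Score and Value Correction

An *$N$-atom surrogate* consists of norms $\tilde r_t$, masses $m_t>0$ and vectors $\tilde v_t$ for $t=1,\dots,N$. It returns

$$s(z)=\log\sum_t m_te^{\tilde r_tz},\qquad v(z)=e^{-s(z)}\sum_t m_te^{\tilde r_tz}\tilde v_t.$$

**Theorem 3.2 (Optimal Number of Atoms):** The least $N$ for which every cluster has an $\eta$-accurate surrogate with at most $N$ atoms satisfies

$$N\asymp\Phi:=\begin{cases}N_0+\sqrt{\lambda LJ}+\lambda J,&J\le L,\\[2pt] J\log\big(1+\frac{L}{\eta J}\big),&L<J<\infty,\\[2pt] L/\eta,&\rho=\infty.\end{cases}$$

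Moreover, suppose that a continuous map encodes $(r_1,\dots,r_m)$ as $K\ge1$ real numbers, from which some decoder recovers the score to within $\eta$ for all $|z|\le\rho$. Then $K\gtrsim\Phi$.

The construction divides the norms into cells and replaces each cell by a Gauss quadrature rule. Cluster size enters through the Legendre transform of $s^\star$, which is convex and varies by at most $\log m$ over the range of norms. This limits its total curvature, and cells need only be small where the curvature is large. The hard clusters have norms that follow a power law near their maximum.

### 3.2 Extensions

**Many slots.** If every slot is $\eta$-accurate, each normalized slot weight changes by a factor in $[e^{-2\eta},e^{2\eta}]$. The full attention output then has error at most $\eta+e^{2\eta}-1\le4\eta$, whatever the number of slots.

**Approximate alignment.** Suppose that $k_i=k_0+r_i\tilde k+e_i$ with $|q^Te_i|/\sqrt d\le\epsilon_\perp$. The offset $k_0$ adds a known term to the score. The residuals change each unnormalized weight by a factor in $[e^{-\epsilon_\perp},e^{\epsilon_\perp}]$. They add at most $\epsilon_\perp$ to the score error and $e^{2\epsilon_\perp}-1$ to the value error.

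### 3.3 Order-Invariant Online Merging

An *additive slot of size $K\ge1$* uses continuous functions $\psi_1,\dots,\psi_K$, chosen from $(m,\rho,\eta)$ alone. It stores the token count, $r_{\min}$, $r_{\max}$ and the sums

$$\sum_i\psi_j(r_i),\qquad\sum_i\psi_j(r_i)v_i,\qquad j=1,\dots,K.$$

The decoder is arbitrary. Slots merge by addition, minimum and maximum, so the result is independent of merge order. The aligned-key slots of Anonymous (2026) are covered by taking the functions $1,r,r^2$.

**Theorem 3.3 (Optimal Additive Slots):** For $J\le m^{1/5}$, the least size of an additive slot that is $\eta$-accurate on every cluster satisfies

$$K\asymp N_0+\sqrt{\lambda LJ(1+J)}.$$

The upper bound holds for every finite $\rho$. For $J>m^{1/5}$, including $\rho=\infty$, we have $K\gtrsim m^{1/5}$.

At fixed error and $1\le J\le L$, additivity therefore costs a factor of order $\sqrt J$. Using moments as the statistics costs much more.

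**Proposition 3.4 (Power Sums):** Let $\rho\le\sqrt m$. If an additive slot with $\psi_j(r)=r^{j-1}$ is $\eta$-accurate on every cluster, then $K\gtrsim\sqrt{\rho\min\{\rho,L\}}$.

**Remark 3.5 (Quantized Norms):** If the norms are multiples of $2^{-\beta}$ with $\beta\ge1$, an additive slot of size $O(\beta\sqrt{\lambda L})$ is $2\eta$-accurate for every query. Apply Thm. 3.3 with $\rho=2^{\beta+1}L$. For $z\ge\rho$, tokens below $r_{\max}$ carry at most $1/m$ of the mass, so we may return $s(\rho)+(z-\rho)r_{\max}$ and $v(\rho)$. Negative queries are symmetric.

## 4 Discussion and Conclusion

The every-query guarantee for two tokens extends to $m$ tokens, at error $\eta$, with $\Theta(\eta^{-1}\log m)$ atoms. Atomic surrogates are optimal up to constants at every logit spread, even against arbitrary continuous summaries. Additive statistics match them for $\rho\lesssim\log m$, but at fixed error they fall behind as $\rho$ grows.

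### 4.1 Limitations

**Alignment.** Some assumption of this kind is necessary. If distinct keys lie on a circle, a large query can isolate any one of them, so every value must be retained approximately.

**Scope.** We count real numbers, and do not analyze finite-precision arithmetic or report experiments. Constants are not optimized. The atoms of Thm. 3.2 are computed from the whole cluster. The exact cost of additive slots for $J>m^{1/5}$ remains open.

## A Derivations and Proofs

### A.1 Symbol Definitions and Standard Facts

Put $\rho_0=\min\{\rho,L\}$. Note that $\lambda\le L/2$ and $\rho_0\lesssim LJ\le\rho$. The *depth* of a token is $u_i=1-r_i$, and $\bar Z(z)=\sum_ie^{-zu_i}=e^{-z}Z(z)$.

Each of our constructions returns the score and value obtained by replacing the weights $e^{r_iz}$ by numbers $g_i(z)$. It suffices to prove

$$\sum_i|g_i(z)-e^{r_iz}|\le\tfrac\eta3Z(z).\tag{1}$$

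Indeed, the score error is then at most $-\log(1-\eta/3)\le\eta$. Since $\sum_ie^{r_iz}(v_i-v^\star)=0$ and $\|v_i-v^\star\|\le2$, the value error is at most $(2\eta/3)/(1-\eta/3)\le\eta$. All lower bounds use only the score, with every $v_i=0$.

Besides the Borsuk–Ulam and Brouwer theorems, we use three classical facts.

- **Gauss quadrature** (Szegő, 1939). Given a compactly supported probability measure with more than $p$ support points, there are $p$ nodes in the convex hull of its support, with positive weights, that integrate all polynomials of degree below $2p$ exactly.
- **Rule of signs** (Karlin, 1968). A nonzero linear combination of $N$ real exponentials has at most $N-1$ real zeros. If $u:[0,1]\to[0,1]$ is nondecreasing and $g$ is bounded, then $z\mapsto\int_0^1g(t)e^{-zu(t)}dt$ has no more sign changes than $g$.
- **Duality** (Rivlin & Shapiro, 1961). Let $U\subset C[0,1]$ have dimension $k$, and let $f$ and $W>0$ be continuous. If no $g\in U$ satisfies $|g-f|\le W$, then some signed measure $\sigma$ on at most $k+1$ points annihilates $U$ and satisfies $\int f\,d\sigma>\int W\,d|\sigma|$.

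To turn a probability measure $\nu$ on $[0,1]$ into $M$ tokens, let $Q$ be its quantile function. Let $X_M(\nu)$ be the list of depths $M\int_{(i-1)/M}^{i/M}Q$ for $i=1,\dots,M$. This list depends continuously on $\nu$ in the weak topology, and

$$\Big|\sum_{u\in X_M(\nu)}f(u)-M\!\int f\,d\nu\Big|\le\begin{cases}1,&f\text{ monotone with values in }[0,1],\\ 2(k-1)\|f\|_\infty,&\nu\text{ supported on }k\text{ points}.\end{cases}\tag{2}$$

In the first case, the oscillations of $f\circ Q$ on the $M$ intervals sum to at most 1. In the second, $Q$ is constant on all but $k-1$ of the open intervals.

### A.2 The Surrogate of One Cell

For a set $B$ of tokens, write $Z_B(z)=\sum_{i\in B}e^{r_iz}$.

**Lemma A.1 (Tilted Quadrature):** Let the norms of $B$ lie in an interval $I$ of length $w$. Fix an anchor $y\in\mathbb R$ and an integer $p\ge1$. There is a surrogate for $B$ with at most $p$ atoms whose contribution to the left side of Eqn. 1 is, for every $z$, at most

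$$2\sqrt p\,Z_B(y)\min_{\deg P<p}\max_{r\in I}|e^{(z-y)r}-P(r)|\;\le\;2\sqrt p\,\frac{(w|z-y|)^p}{p!}\,e^{w|z-y|}Z_B(z).$$

*Proof.* If $B$ has at most $p$ distinct norms, use one atom for each, with no error. Otherwise let $\mathbf E$ average over $B$ with probabilities $e^{r_iy}/Z_B(y)$. Take its Gauss nodes $\tilde r_t$, weights $\omega_t$ and Lagrange polynomials $\ell_t$. Exactness of the rule gives $\mathbf E\ell_t=\mathbf E\ell_t^2=\omega_t$. Set

$$m_t=Z_B(y)\,\omega_te^{-\tilde r_ty},\qquad\tilde v_t=\mathbf E[\ell_t(r)v]/\omega_t.$$

These atoms correspond to $g_i(z)=e^{r_iy}\sum_t\ell_t(r_i)f(\tilde r_t)$, where $f(r)=e^{(z-y)r}$. Interpolation reproduces polynomials of degree below $p$, and

$$1+\sum_t\mathbf E|\ell_t|\le1+\sum_t\sqrt{\omega_t}\le2\sqrt p.$$

This gives the first bound. The second follows from Taylor's theorem and $Z_B(y)\max_If\le e^{w|z-y|}Z_B(z)$. □

If $\rho<\lambda$, use a single cell with $y=0$. The relative error is at most $2\sqrt p\,e^\rho(e\rho/p)^p$, which is below $\eta/3$ for some $p\lesssim N_0$. This proves the upper bound of Thm. 3.2 in that case.

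In the next two subsections $\rho\ge\lambda$. A cluster with equal norms needs one atom. Otherwise we rescale so that $r_{\min}=0$ and $r_{\max}=1$, which can only shrink the range of queries.

### A.3 Upper Bound in Theorem 3.2 for $J\le L$

For $x\in\mathbb R$, let $F(x)=\max_{|z|\le\rho}(xz-s^\star(z))$, and let $y(x)$ be the maximizer. Since $s^\star$ is strictly convex, $y=F'$ is continuous and nondecreasing. We have $s^\star(0)\le L$ and $s^\star(z)\ge\max\{0,z\}$, so $-L\le F\le0$ on $[0,1]$. Integration by parts gives

$$\int_0^1\min\{x,1-x\}\,dy(x)=F(0)+F(1)-2F(\tfrac12)\le2L.\tag{3}$$

**The partition.** For $I=[x,x+w]$, put $y_I^-=y(x-6w)$ and $y_I^+=y(x+7w)$. Starting from $[0,1]$, bisect an interval whenever $w(y_I^+-y_I^-)>\lambda$. This requires $w>\lambda/(2\rho)$, so the process stops. Assign each token to one final interval that contains it. Apply Lemma A.1 to each resulting cell with anchor $y_I=y(x)$.

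**The error.** Fix $|z|\le\rho$, and let $\mathbf P$ give token $i$ probability $e^{r_iz}/Z(z)$. Since $a^p/p!\le2^{-p}e^{2a}$ for $a\ge0$, the relative error is at most

$$2\sqrt p\,2^{-p}\sum_I\mathbf P(I)e^{3w_I|z-y_I|}\le2\sqrt p\,2^{-p}e^{3\lambda}\sum_I\mathbf P(I)e^{3w_It_I},\tag{4}$$

where $t_I$ is the distance from $z$ to $[y_I^-,y_I^+]$.

Suppose that $z=y_I^--t_I$ with $t_I>0$. Then $y_I^->-\rho$, so optimality gives $(s^\star)'(y_I^-)\le x-6w$. By convexity, $Z(z)\ge Z(y_I^-)e^{-t_I(x-6w)}$. The tokens with $r_i\ge x$ contribute at most $Z(y_I^-)e^{-t_Ix}$ to $Z(z)$. Hence $\mathbf P(r\ge x)\le e^{-6wt_I}$.

Ordering the nonempty cells of this kind from right to left, their contribution to the last sum in Eqn. 4 is at most

$$\sum_I\mathbf P(I)\,\mathbf P(r\ge x_I)^{-1/2}\le\int_0^1a^{-1/2}da=2.$$

Cells with $z>y_I^+$ contribute at most 2 by symmetry, and those with $t_I=0$ at most 1. So Eqn. 1 holds for some $p\lesssim\lambda$.

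**The number of cells.** It suffices to count bisections. At each width $w$, only $O(1)$ intervals lie within distance $12w$ of $\{0,1\}$. These account for $O(\log(2+\rho/\lambda))$ bisections.

Group the other intervals by their distance to $\{0,1\}$, with group $j\ge1$ holding distances in $(2^{-j-1},2^{-j}]$. In group $j$, each enlarged interval $[x-6w,x+7w]$ lies in

$$A_j=\{x:2^{-j-2}\le\min\{x,1-x\}\le2^{-j+1}\}.$$

Let $V_j=\int_{A_j}dy\le2\rho$. Enlarged intervals of one width overlap at most 13 times, apart from endpoints. Thus at most $\min\{4\cdot2^{-j}/w,\;13wV_j/\lambda\}$ intervals of width $w$ in group $j$ are bisected. Summing over dyadic $w$ gives $O(\sqrt{2^{-j}V_j/\lambda})$.

By Eqn. 3, $\sum_j2^{-j}V_j\lesssim L$. Use Cauchy–Schwarz for $j\le\log_2(\rho/L)$, and $V_j\le2\rho$ for the remaining $j$, to obtain

$$\sum_j\sqrt{2^{-j}V_j}\lesssim\sqrt{LJ}+\sqrt{\rho_0}\lesssim\sqrt{LJ}.$$

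The number of atoms is therefore $O(\lambda\log(2+\rho/\lambda)+\sqrt{\lambda LJ})$. Finally, $\rho_0\ge\lambda$ gives

$$\lambda\log(2+\rho/\lambda)\le\lambda J+\lambda\log(2+\rho_0/\lambda)\lesssim\lambda J+\sqrt{\lambda LJ}.\qquad\square$$

### A.4 Upper Bound in Theorem 3.2 for $J>L$

Fix $\theta\in(0,1]$ and sort the tokens by norm. Form blocks from each end toward the middle. After $n$ tokens from an end, take the next $\max\{1,\lfloor\theta n\rfloor\}$, stopping at the middle. This gives $O(L/\theta)$ blocks. Each is a singleton or has at most $\theta$ times as many tokens as lie on each side of it. Cutting a block into consecutive pieces preserves this property.

All anchors are 0. We treat $z\ge0$, since the other sign is symmetric. Let $n(u)$ count the tokens of depth at most $u$. Let $a_B$ and $b_B$ be the least and greatest depths in block $B$, and put $w_B=b_B-a_B$. For these blocks or any such refinement,

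$$\sum_B|B|\,(e^{-za_B}-e^{-zb_B})\le\theta\int_0^\infty n(u)\,ze^{-zu}\,du\le\theta\bar Z(z).\tag{5}$$

**Every query.** Take $p=1$ and $\theta=\eta/6$. The first bound of Lemma A.1 and Eqn. 5 give Eqn. 1 for all $z$, using $O(L/\eta)$ atoms. This settles $J\ge L/\eta$, where $\Phi\asymp L/\eta$.

**The range $L<J<L/\eta$.** Take $\theta=L/J$. For each $D=2^{-j}\ge1/(8\rho)$ with $j\ge1$, let $\kappa_D=\log(n(2D)/n(D/2))$. Cut the depth range $(D,2D]$ into $\lceil16(1+\kappa_D)\rceil$ equal parts. Make the corresponding cuts from the other end as well, and refine the blocks by all these cuts. Since $\sum_D\kappa_D\le2L$, there are $O(L/\theta+L+\log\rho)=O(J)$ blocks.

By Lemma A.1 and Taylor's theorem, the left side of Eqn. 1, divided by $e^z$, is at most

$$2\sqrt p\sum_B|B|\,e^{-za_B}\frac{(zw_B)^p}{p!}.$$

Blocks with $zw_B\le1/4$ contribute at most $2\cdot4^{1-p}\theta\bar Z$ to this sum, by Eqn. 5. They include all singletons and all blocks at depths below the smallest $D$.

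Every other block lies in some $(D,2D]$ with $zD>4\kappa_D$. Since $\bar Z\ge n(D/2)e^{-zD/2}$, it satisfies

$$|B|e^{-za_B}\le\theta\,n(2D)e^{-zD}\le\theta e^{-zD/4}\bar Z.$$

The widths in this range are at most $D/16$ and sum to at most $D$. Hence $\sum_B(zw_B)^p/p!\le2^{1-p}zD\,e^{zD/8}$ over the range. The sum of $zDe^{-zD/8}$ over dyadic $D$ is bounded by an absolute constant.

The total relative error is thus $O(\sqrt p\,2^{-p}\theta)$. Some $p\lesssim\log(1+\theta/\eta)$ suffices, giving $O(\Phi)$ atoms. □

### A.5 Lower Bounds in Theorem 3.2

For nondecreasing $u:[0,1]\to[0,1]$, write $T_z[g]=\int_0^1g(t)e^{-zu(t)}dt$.

**Lemma A.2 (Oscillation):** Let $|\chi|\le1$ and $0\le z_0<\dots<z_n\le\rho$. Suppose that the numbers $T_{z_j}[\chi]$ alternate in sign and that, for every $j$,

$$|T_{z_j}[\chi]|\ge8\eta\,T_{z_j}[1],\qquad m\,T_{z_j}[1]\ge1/\eta.$$

Then both $N$ and $K$ in Thm. 3.2 are at least $n/2$.

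*Proof.* For $|g|\le1$, put $c_g=1+\frac12\int g$. Let $\nu_g$ be the image under $u$ of the density $(1+g/2)/c_g$. Let $\bar Z_g$ belong to the cluster $X_m(\nu_g)$. By Eqn. 2, $c_g\bar Z_g(z)$ is within $3/2$ of $mT_z[1+g/2]$ for $z\ge0$. Consequently,

$$T_{z_j}[g]\ge8\eta T_{z_j}[1]\quad\Longrightarrow\quad\frac{c_g\bar Z_g(z_j)}{c_{-g}\bar Z_{-g}(z_j)}\ge\frac{1+2.5\eta}{1-2.5\eta}>e^{2\eta}.\tag{6}$$

*Atoms.* Suppose that the clusters for $\pm\chi$ have accurate $N$-atom scores $s_\pm$. By Eqn. 6, $c_\chi e^{s_+}-c_{-\chi}e^{s_-}$ alternates in sign at the $z_j$. It combines at most $2N$ exponentials, so $n\le2N-1$.

*Continuous encoders.* For $x\in\mathbb R^n$ with $\|x\|_1=1$, cut $[0,1]$ into consecutive intervals of lengths $|x_i|$. Let $h_x$ equal $\operatorname{sign}x_i$ on the $i$th interval. The map $x\mapsto h_x$ is odd and continuous into $L^1$.

For each $x$, some $j$ has $|T_{z_j}[h_x]|\ge8\eta T_{z_j}[1]$. Otherwise $T_z[h_x-\chi]$ would change sign $n$ times. This is impossible, because $(h_x-\chi)h_x\ge0$ and $h_x$ changes sign at most $n-1$ times.

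Map $x$ to the code of $X_m(\nu_{h_x})$ together with the number $c_{h_x}$. If $K+1\le n-1$, Borsuk–Ulam gives an $x$ at which this map agrees with its value at $-x$. By Eqn. 6, two clusters then share a code while their scores differ by more than $2\eta$. Hence $K\ge\max\{1,n-1\}\ge n/2$. □

We apply the lemma to two families.

**Equally spaced depths.** Let $n=\lfloor\lambda/(10\log(2+\lambda/\rho))\rfloor$. If $n=0$, then $N_0$ is bounded. Otherwise let $u$ take the values $0,1/n,\dots,1$ on $n+1$ equal intervals, and let $\chi$ take values $\chi_i$ on them. Then $1/(n+1)\le T_z[1]\le1$ for $z\ge0$, and

$$T_z[\chi]=\frac1{n+1}\sum_{i=0}^n\chi_i\,(e^{-z/n})^i.$$

The monic Chebyshev polynomial of degree $n$ for $[e^{-\rho/n},1]$ has its roots in $[0,1]$, so its coefficients are at most $2^n$ in magnitude. Let the $\chi_i$ be these coefficients divided by $2^n$. Then $T_z[\chi]$ alternates at $n+1$ points of $[0,\rho]$, with magnitude

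$$\frac2{n+1}\Big(\frac{1-e^{-\rho/n}}8\Big)^n\ge\big(16(1+n/\rho)\big)^{-n}\ge\sqrt\eta\ge8\eta.$$

Also $m/(n+1)\ge1/\eta$. Thus $N,K\gtrsim N_0$. This settles $\rho<10\lambda$, where $\Phi\asymp N_0$.

**Power-law depths.** Let $10\lambda\le\rho<\infty$, and set

$$\tau=\max\{1,J/2\},\qquad\alpha=\frac{\rho_0}{100\tau},\qquad z_*=2\alpha+2\lambda.$$

Then $z_*e^\tau\le\rho$. For $J\le2$ this follows from $z_*\le0.22\rho$. For $J>2$ it follows from $z_*\le1.02L$, $e^\tau=\sqrt{1+\rho/L}$ and $\rho>6L$.

Take $u(t)=t^{1/\alpha}$ and $\chi(t)=\cos(\xi\log u(t))$, with $\xi>0$ chosen below. Change variables to $u$ and extend the integrals from $[0,1]$ to $[0,\infty)$. Then $T_z[1]$ and $T_z[\chi]$ become, respectively,

$$W(z)=\Gamma(\alpha+1)z^{-\alpha}\qquad\text{and}\qquad\gamma\,W(z)\cos(\xi\log z-\vartheta),$$

where $\gamma e^{i\vartheta}=\Gamma(\alpha+i\xi)/\Gamma(\alpha)$ and $\gamma>0$. By the Chernoff bound for a Gamma variable, the extension changes each integral by at most $2^\alpha e^{-z/2}W(z)$. For $z\ge z_*$ this is at most $\eta W(z)$.

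On $[z_*,z_*e^\tau]$, the inequalities $\Gamma(\alpha+1)\ge(\alpha/e)^\alpha$ and $\log(1+a)\le\sqrt a$ give

$$\log\frac1{W(z)}\le\alpha\tau+2\alpha+\sqrt{\alpha\lambda}\le L/4.$$

Hence $mT_z[1]\ge m^{3/4}/2\ge1/\eta$ there. Provided $\gamma\ge9\eta$, Lemma A.2 applies at the extrema of the cosine, with $n\ge\xi\tau/\pi-2$. Since $N,K\ge1$, it yields $N,K\gtrsim\xi\tau$.

It remains to choose $\xi$. The product formula for the Gamma function, followed by comparison of a sum with an integral, gives

$$\gamma^{-2}=\prod_{k\ge0}\Big(1+\frac{\xi^2}{(\alpha+k)^2}\Big)\le\Big(1+\frac{\xi^2}{\alpha^2}\Big)\exp\Big(\min\Big\{\frac{\xi^2}\alpha,\pi\xi\Big\}\Big).$$

*First choice.* If $J\le L$, then $\alpha\ge1/100$. Take $\xi=\sqrt{\alpha\lambda}/11$. Then $\gamma^{-2}\le e^{101\xi^2/\alpha}\le e^\lambda$, so $\gamma\ge\sqrt\eta\ge9\eta$. Since $\rho_0\tau\ge LJ/2$, we obtain $\xi\tau\gtrsim\sqrt{\lambda LJ}$.

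*Second choice.* For any $J$, take $\xi=a/20$ with $a=\min\{\lambda,\log(1+\alpha/\eta)\}$. Using $ae^{a/2}\le e^a-1$,

$$\gamma^{-1}\le(1+\xi/\alpha)e^{\pi\xi/2}\le\eta^{-1/10}+\frac1{20\eta}\le\frac1{9\eta}.$$

If $J\le L$, then $a\gtrsim\lambda$, so $\xi\tau\gtrsim\lambda J$. If $J>L$, then $\alpha=L/(50J)$, so $\xi\tau\gtrsim J\log(1+L/(\eta J))$.

These bounds cover every term of $\Phi$. For $\rho=\infty$, restrict the queries so that $J=L/\eta$. This completes the proof of Thm. 3.2. □

### A.6 The Merge Algorithm

We prove the upper bound of Thm. 3.3. It suffices to satisfy Eqn. 1 with $g_i(z)$ a linear combination of the $\psi_j(r_i)$, with coefficients depending only on $z$, $r_{\min}$ and $r_{\max}$. For $\rho<\lambda$, the Taylor polynomial with $O(N_0)$ terms does this, by the estimate at the end of App. A.2. Assume now that $\rho\ge\lambda$.

Let $\varphi$ be the standard normal density and $H=\lambda^{-1/2}$. Completing the square gives

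$$H\sum_{t\in H\mathbb Z}\varphi(t-x)\,e^{ty-y^2/2}=e^{xy}\,H\sum_{t\in H\mathbb Z}\varphi(t-x-y).\tag{7}$$

By Poisson summation, the factor multiplying $e^{xy}$ is within $2\sum_{k\ge1}e^{-2\pi^2k^2\lambda}\le\eta/10$ of 1.

**Queries with $|z|\le\rho_0$.** Put $x=\sqrt{\rho_0}\,r$ and $y=z/\sqrt{\rho_0}$. Use the features $\varphi(t-x)$ with $|t|\le5\sqrt{\rho_0}$. The omitted terms of Eqn. 7 have $|t-x-y|\ge3\sqrt\lambda$, so they add relative error at most $2e^{-9\lambda/2}$. This proves Eqn. 1 with $O(\sqrt{\lambda\rho_0})$ features.

**Larger queries.** If $\rho>L$, cover $[L,\rho]$ by $O(J)$ intervals $[b/2,b]$. For each, put $R=\sqrt L$, $x=br/R$ and $y=Rz/b\in[R/2,R]$. Let $A$ be the least multiple of $H$ with $A\ge4R$. We fold the lattice modulo $2A$, using one feature for each residue class $\mathcal C$:

$$\psi_{\mathcal C}(r)=H\sum_{t\in\mathcal C}\varphi(t-x)e^{tR}.$$

There are $2A/H\lesssim\sqrt{\lambda L}$ classes. The decoder knows $x_{\max}=br_{\max}/R$. It picks the representative $t_{\mathcal C}\in[x_{\max}-A,x_{\max}+A)$ of each class and uses

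$$g_i(z)=\sum_{\mathcal C}\psi_{\mathcal C}(r_i)\,e^{t_{\mathcal C}(y-R)-y^2/2}.$$

Terms with $t$ inside this window agree with those on the left of Eqn. 7. To compare the others, divide by $e^{x_{\max}y}\le Z(z)$ and measure $t$ and $x$ from $x_{\max}$. Then $x\le0$, and both versions of each term are nonnegative.

- If $t<-A$, both versions are at most $H\varphi(t-x)e^{-AR/2}$. These bounds sum to at most $2e^{-2R^2}$.
- If $t\ge A$, both are at most $H\varphi(t)e^{3tR/2}\le He^{-t^2/8}$. These bounds also sum to at most $2e^{-2R^2}$.

Since $e^{-2R^2}=m^{-2}$, folding adds at most $4Z(z)/m\le\eta Z(z)/25$ over all tokens. So Eqn. 1 holds. Negative queries are treated symmetrically using $r_{\min}$. The total size is $O(\sqrt{\lambda\rho_0}+J\sqrt{\lambda L})$, as required. □

### A.7 Lower Bounds for Additive Slots

We first show that an accurate decoder, however nonlinear, forces the features to approximate exponentials linearly.

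**Lemma A.3 (Linearization):** Suppose that an additive slot is $\eta$-accurate on every cluster. Let $U$ be the span of $1,\psi_1,\dots,\psi_K$ as functions of depth. Put $k=\dim U$ and $\delta=15k^2/m$. For each $z\in[0,\rho]$ there is a $g_z\in U$ with

$$|g_z(u)-e^{-zu}|\le\eta e^{-zu}+\delta\qquad\text{for all }u\in[0,1].$$

*Proof.* Assume $\delta<1$, since otherwise $g_z=0$ works. Put $f(u)=e^{-zu}$ and suppose that no such $g_z$ exists. Duality gives a signed measure annihilating $U$. Because $1\in U$, we can scale it to a difference $\nu_+-\nu_-$ of probability measures. These have at most $k+1$ atoms in total, and

$$(1-\eta)\int f\,d\nu_+-(1+\eta)\int f\,d\nu_->2\delta.\tag{8}$$

We turn them into two clusters with exactly the same slot.

Choose points $\zeta_1,\dots,\zeta_k$ maximizing the absolute determinant of a basis of $U$ evaluated at $k$ points. The associated Lagrange basis $\Lambda=(\ell_1,\dots,\ell_k)$ satisfies $|\ell_j|\le1$, by Cramer's rule, and $\sum_j\ell_j=1$.

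Let $M=m-4k^2-2\ge m/2$. Let $\Delta$ be the sum of $\Lambda$ over $X_M(\nu_+)$ minus its sum over $X_M(\nu_-)$. The coordinates of $\Delta$ sum to zero, and $\|\Delta\|_\infty\le2k$ by Eqn. 2.

We cancel $\Delta$ with $4k^2$ further tokens in each cluster. For a probability vector $\pi$, let $G(\pi)$ be the average of $\Lambda$ over $X_{4k^2}(\nu_\pi)$, where $\nu_\pi$ puts mass $\pi_j$ at $\zeta_j$. The map $G$ is continuous and its coordinates sum to 1. By Eqn. 2, $\|G(\pi)-\pi\|_\infty\le1/(2k)$.

The probability vectors $\pi^\pm=\mathbf 1/k\mp\Delta/(8k^2)$ have all coordinates at least $1/(2k)$. Thus each map $\pi\mapsto\pi^\pm+\pi-G(\pi)$ sends the simplex into itself. At a Brouwer fixed point, $G(\pi)=\pi^\pm$. Append the corresponding $4k^2$ tokens to $X_M(\nu_\pm)$, along with one token at each of the depths 0 and 1.

The two clusters now have $m$ tokens each, the same extreme norms and the same feature sums. Accuracy implies $\bar Z_+\le e^{2\eta}\bar Z_-$, and hence $(1-\eta)\bar Z_+\le(1+\eta)\bar Z_-$. By Eqn. 2,

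$$\bar Z_+\ge M\!\int f\,d\nu_+-1,\qquad\bar Z_-\le M\!\int f\,d\nu_-+4k^2+3.$$

With Eqn. 8, these give $2\delta M<9k^2$. This contradicts $2\delta M\ge15k^2$. □

**Proof of the lower bound in Thm. 3.3.** With $m$ tokens and zero values, an additive slot is a continuous encoder with $K+2$ outputs. So Thm. 3.2 settles $J\le5$. For $5<J\le m^{1/5}$ we must show $k\gtrsim J\sqrt{\lambda L}$. This quantity is bounded when $m$ is, so assume that $m$ is large. We may also replace $\eta$ by $\max\{\eta,m^{-1/100}\}$, which changes $\lambda$ by at most a factor of 50.

*The matrix.* Put $R=\sqrt L/10$ and $h=\pi/\sqrt\lambda$. Let $x_i=R+ih\in[R,2R]$ for $0\le i<n$, where $n=\lfloor R/h\rfloor+1$. For integers $1\le a\le\log_{100}(\rho/L)$, define

$$z_{a,i}=2R\cdot100^ax_i\le\rho,\qquad u_{a,i}=100^{-a}x_i/(2R)\le1.$$

The square matrix $\mathbf M=[g_{z_{a,i}}(u_{a',i'})]$ has order $S\asymp J\sqrt{\lambda L}\lesssim Lm^{1/5}$ and rank at most $k$. Suppose that $k\le S/2$. Then $\delta\lesssim L^2m^{-3/5}$.

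The entries of $\mathbf M$ approximate $\exp(-100^{a-a'}x_ix_{i'})$. All are at most 2 in magnitude, and those with $a>a'$ are at most $2/m+\delta\le2\delta$. Setting the latter to zero gives a block triangular matrix $\mathbf M_0$, with $\|\mathbf M_0\|\le2S$ and $\|\mathbf M-\mathbf M_0\|\le2\delta S$ in operator norm. At least half of its singular values are therefore at most $2\delta S$, so

$$|\det\mathbf M_0|\le(2S)^S\delta^{S/2}.\tag{9}$$

*The diagonal blocks.* Here $e^{-x_ix_{i'}}\ge m^{-1/25}$ and $\delta m^{1/25}\le\eta$. Each entry thus equals $e^{-x_ix_{i'}}$ up to relative error $2\eta$. Reverse the columns and put $\bar x=x_0+x_{n-1}$. The unperturbed entries become

$$e^{-x_i(\bar x-x_j)}=e^{-\bar xx_i+x_i^2/2}\;e^{-(i-j)^2h^2/2}\;e^{x_j^2/2}.$$

The middle factors form a Gaussian Toeplitz matrix, whose eigenvalues are at least the minimum of its symbol (see Baxter, 1992, for such estimates). By Poisson summation, the symbol is

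$$c_h\sum_{l\in\mathbb Z}e^{-(\vartheta+2\pi l)^2/(2h^2)}\ge c_h\sqrt\eta,\qquad c_h=\sqrt{2\pi}/h\ge1.$$

The row and column sums of this Toeplitz matrix are at most $1+c_h\le2c_h$. After an entrywise relative perturbation of size $2\eta$, its least singular value is still at least $c_h(\sqrt\eta-4\eta)\ge\eta$.

The $i$th row factor and $i$th column factor multiply to $e^{-x_i(\bar x-x_i)}\ge m^{-1/25}$. Multiplying over all blocks gives $|\det\mathbf M_0|\ge(\eta m^{-1/25})^S\ge m^{-S/20}$. With Eqn. 9,

$$m^{-1/10}\le4S^2\delta\lesssim L^4m^{-1/5},$$

which fails for large $m$. Hence $k>S/2$. The claim for $J>m^{1/5}$ follows by restricting the queries. □

**Proof of Prop. 3.4.** Put $a=\rho_0/3$. If $a<8$, then $\rho$ is bounded, because $\rho\le\sqrt m$. If $K>m^{1/3}$, then $K\gtrsim\sqrt{\rho L}$. In either case the claim holds.

Otherwise apply Lemma A.3 at $z=\rho$, with $k=K$ and $\delta\le15e^{-a}$. It gives a polynomial $g$ of degree below $K$ with $g(0)\ge1/2$ and $|g|\le17e^{-a}$ on $[a/\rho,1]$. Since $a/\rho\le1/3$, Chebyshev's bound on the growth of a polynomial outside an interval yields

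$$\frac12\le17e^{-a}\left(\frac{1+\sqrt{a/\rho}}{1-\sqrt{a/\rho}}\right)^K\le17\exp\big(3K\sqrt{a/\rho}-a\big).$$

As $a\ge8>2\log34$, we conclude that $K\ge\sqrt{a\rho}/6$. □
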